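# A Sharp Moment Threshold for Deep Regression with Bounded Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen, Huang and Wang (2026) proved that, under sub-Gaussian errors, penalizing the split spectral norm product of a deep ReLU network gives an estimator that is both nearly rate optimal and uniformly Lipschitz. We determine how far the assumption on the errors can be weakened. For $s$-Hölder functions of $d$ variables, the threshold is $p^*=2s(d+2)/(2s+d)$ moments. Above it, both conclusions hold with high probability for every design. Below it, we find the exact exponent of the rate, which is worse than the minimax exponent. No choice of depth and penalty, even a data-driven one, improves this exponent while the norm product stays below $n^{1/d}$. For Student errors with between $2$ and $p^*$ degrees of freedom, the Lipschitz constant of the original estimator diverges polynomially, even when the regression function is zero. Unconstrained network least squares is known to be suboptimal under every finite moment assumption, so the results also measure how much protection against outliers comes from stability in the inputs.

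**MSC:** Primary 62G08; secondary 62G35, 68T07.

**Keywords:** Deep neural networks, heavy tails, lower bounds, multiplier inequality, penalized least squares.

## 1. Introduction

Least squares over deep ReLU networks attains the minimax rate for many smoothness classes, apart from logarithmic factors (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Recent work adds the requirement that the fitted network be stable under perturbations of its input, and enforces it through norms of the weights (Jiao, Wang and Yang, 2023; González-Sanz, Kunkel and Langer, 2026). In particular, Shi et al. (2026) introduced the split spectral norm product (SSNP). For $s>d/2+1$, their SSNP-penalized estimator has fixed width, a bounded expected Lipschitz constant, and squared error of order $n^{-2s/(2s+d)}$ up to a logarithm.

That theorem assumes sub-Gaussian errors, and for neural networks the tails matter. Fan, Gu and Zhou (2024) showed that unconstrained network least squares loses a power of $n$ under a $p$th moment assumption, however large $p$ is. The cause is that a network can follow outliers with very thin spikes. A Lipschitz bound forbids thin spikes, and regularity of a function class is known to reduce the number of moments that least squares needs (Chen and Shen, 1998; Kuchibhotla and Patra, 2022). We ask exactly how many moments the SSNP penalty needs, and what happens with fewer.

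A heuristic calculation suggests the answer. Suppose a Lipschitz fit responds to an outlier of size $t$ with a cone of height and radius $\ell$. The empirical risk falls by about $t\ell/n$ at the outlier and rises by about $\ell^{d+2}$ around it, so the best radius is $\ell=(t/n)^{1/(d+1)}$. A network with $K$ parameters might follow $K$ outliers, whose size can be $t=(n/K)^{1/p}$. The resulting error $Kt\ell/n$ exceeds the usual variance $K/n$ when $t^{d+2}>n$. For $K=n^{d/(2s+d)}$, this happens precisely when
$$p<p^*:=\frac{2s(d+2)}{2s+d}.$$

Three obstacles separate this calculation from a proof. The first is the upper bound. The usual argument through local envelopes asks for $d+2$ moments and a design density bounded below. The second is representation. A bounded norm product is more restrictive than a bounded Lipschitz constant, and adding $K$ cones one at a time gives a norm product of order $K$. The third is the penalty. To defeat every penalty level, a competing network must use no more norm than the estimator does, so we cannot afford to lose even a constant factor.

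In this paper we remove these obstacles. We show that the best exponent of the squared error attainable by the stable penalized estimator is
$$\gamma=\min\left\{\frac{2s}{2s+d},\ \frac{2s(p-1)}{\frac{d+1}{d+2}(2s+d)p-d}\right\},\qquad p\ge2.\tag{1}$$
The second entry is strictly smaller exactly when $p<p^*$. We also show that, below the threshold, the original tuning loses stability as well as accuracy.

Section 2 fixes the setting and Section 3 describes the three techniques. Section 4 proves the lower bounds and compares them with earlier work. Section 5 gives the matching upper bound and applications, and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries

### 2.1 Regression model with heavy-tailed errors

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where $X\in Q=[0,1]^d$ and $Y=f_0(X)+\varepsilon$. The function $f_0$ belongs to the Hölder ball $\mathcal H^s(B_0)$ with $s>1$ and $B_0>0$. Thus its derivatives up to order $u=\lceil s\rceil-1$ are bounded by $B_0$, and those of order $u$ are $(s-u)$-Hölder with constant $B_0$.

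**Assumption 1.** For some $p\ge2$, $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(|\varepsilon|^p\mid X)\le1$.

Any other moment bound reduces to this one by rescaling $Y$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P_X)$ norm, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The empirical risk is $\mathcal R_n(f)=\|Y-f\|_n^2$, and the *gain* of $f$ is
$$\Gamma(f)=\mathcal R_n(f_0)-\mathcal R_n(f)=2\langle\varepsilon,f-f_0\rangle_n-\|f-f_0\|_n^2 .$$
Positive constants $c,C$ depend only on parameters that are fixed as $n$ grows, and $n$ is taken sufficiently large.

For $2\le p\le p^*$ we use the scales
$$K=n^{\gamma d/(2s)},\qquad t=(n/K)^{1/p},\qquad \ell=(t/n)^{1/(d+1)}.\tag{2}$$
Substituting (1) gives
$$K\ell^{d+2}=Kt\ell/n=K^{-2s/d}=n^{-\gamma},\qquad 1\le t\ell\le n.\tag{3}$$

### 2.2 Neural network classes

Let $\sigma(u)=\max(u,0)$. The class $\mathcal F(\mathcal D,\mathcal W)$ consists of the scalar ReLU networks with $\mathcal D$ hidden layers and width at most $\mathcal W$. Two units of a hidden layer are *opposite* if their affine forms are negatives of each other. A set of units is *admissible* if it contains no opposite pair. All sets of inputs or outputs are admissible.

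The *split norm* of a weight matrix is the largest spectral norm of a submatrix with admissible rows and admissible columns. The SSNP $\rho(f)$ is the product of the split norms. It depends on the representation of $f$.

**Lemma 2.1** (Shi et al., 2026, Sections 2.2 and 5.2 and Theorem 4.1). *Fix $\mathcal W$.*

*(a) $\operatorname{Lip}(f)\le\rho(f)$.*

*(b) For $\mathcal D\le n$, the networks of depth at most $\mathcal D$ with $\rho(f),|f(0)|\le n^3$ are covered by $\exp(C\mathcal D\log n)$ uniform balls of radius $1/n$.*

*(c) Let $s>d/2+1$, and let $\mathcal W$ and $c_D$ be large enough. For every $f_0\in\mathcal H^s(B_0)$, integer $m\ge1$ and $\mathcal D\ge c_Dm\log_2(2m)$, some $f^*\in\mathcal F(\mathcal D,\mathcal W)$ has $\rho(f^*)\le C$ and $\|f^*-f_0\|_\infty\le Cm^{-s/d}$.*

The lower bounds use only (a) and (b), which we verify in Appendix B.

A *penalized estimator* is any $\hat f$ that minimizes $\mathcal Q_n(f)=\mathcal R_n(f)+\lambda\rho(f)$ over $\mathcal F(\mathcal D,\mathcal W)$ to within $1/n$. The *standard tuning* of Shi et al. has fixed width and
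$$\mathcal D=\lceil c_Dm\log_2(2m)\rceil,\quad m=\lceil r_n^{-d/(2s)}\rceil,\quad \lambda=c_\lambda r_n,\quad r_n=\Big\{\frac{\log^2(en)}{n}\Big\}^{2s/(2s+d)}.\tag{4}$$
Suppose $\lambda\ge1/n$ and the errors have bounded variance. Comparison with the zero network gives $\mathcal Q_n(\hat f)\le\|Y\|_n^2+1/n\le n$ with probability $1-O(1/n)$. On that event,
$$\rho(\hat f)\le n^2,\qquad |\hat f(0)|\le\|\hat f\|_n+\sqrt d\,n^2\le n^3.\tag{5}$$

Our constructions use *fold networks*, which are maps $A_{L+1}\circ F_L\circ A_L\circ\cdots\circ F_1\circ A_1$. Each $A_j$ is affine, and each $F_j$ replaces some coordinates, possibly none, by their absolute values. The depth is $L$ and the width is the largest dimension. The *cost* is the product of the spectral norms of the linear parts, and it bounds the Lipschitz constant. Write $\omega_a(u)=\operatorname{dist}(u,a\mathbb Z)$.

**Lemma 2.2.**

*(a) A scalar fold network of width $w$, depth at most $\mathcal D$ and cost $G$ has a representation in $\mathcal F(\mathcal D,2w)$ with $\rho\le G$.*

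*(b) Cost is submultiplicative under composition. The map $(x,y)\mapsto(F(x),F'(y))$ costs at most the larger of the two costs. For $a>0$, the map $x\mapsto aF(x/a)$ has the cost of $F$. Sorting two coordinates has cost one, and so do $\max$, $\min$ and $\sigma$.*

*(c) A sum of any number of scalar fold networks on $\mathbb R^d$ of width at most $w$ is a fold network of width at most $w+d+1$. Its cost and depth are at most the sums of the costs and of the depths.*

*(d) On $[-M,M]$, the function $\omega_a$ has width one, cost one and depth $O(\log(2+M/a))$. A fixed polynomial on $[0,1]$ can be approximated within $\eta\le1/2$ with bounded width, bounded cost and depth $O(\log^2(1/\eta))$.*

The link between absolute values and sorting is due to Anil, Lucas and Grosse (2019). Part (d) follows Yarotsky (2017). Rescaling and sequential summation with norm control also appear in Shi et al. (2026) and González-Sanz et al. (2026).

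## 3. Three key techniques

### 3.1 Averaging the errors over adaptive groups

A Lipschitz function is nearly constant on a small cube. Its mean over the cube interacts only with the average error, which has lighter tails than a single error. Its fluctuation interacts with the individual errors, but is small. We balance the two effects by using larger cubes where the design is sparse, and by truncating each error at a level determined by its cube.

**Proposition 3.1** (Multiplier inequality). *Let $2\le p<d+2$ and $0<b\le n$. Fix any points $X_1,\dots,X_n\in Q$, and let the $\varepsilon_i$ be independent and centered with $\mathbb E|\varepsilon_i|^p\le1$. Let $\mathcal G$ be a class of Lipschitz functions covered by $e^V$ uniform balls of radius $1/n$, where $V\ge\log n$. Put*
$$\Delta=\frac{(1+b\log n)V}{n}+b^{1-p}\Big(\frac bn\Big)^{p/(d+2)}\log n .$$
*With probability at least $1-C/\log n$, all $g\in\mathcal G$ satisfy*
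$$|\langle\varepsilon,g\rangle_n|\le C\sqrt\Delta\,\|g\|_n+C\{1+\operatorname{Lip}(g)\}\Delta .$$
*Here $C$ depends only on $d$ and $p$.*

### 3.2 Spikes at arbitrary points with bounded cost

Lifting a cube to a paraboloid turns a ball of radius $a$ into a cap of height $a^2$ cut off by a hyperplane (Edelsbrunner and Seidel, 1986). Disjoint caps can be collected one after another by sorting operations, each of cost one. Height $a^2$ is too small for our purpose. We therefore lift several periodic functions at different scales, in the spirit of Assouad (1983), and obtain height $a^\theta$ for any $\theta>1$. A small deformation that moves the prescribed points onto a lattice then sharpens these bumps into cones.

**Proposition 3.2** (Spikes). *For every $\theta>1$ there are $a_0,c_0,C>0$, depending only on $\theta$ and $d$, with the following property. Let $a\le a_0$ and $0<\ell\le a^\theta$. Let $z_1,\dots,z_k\in Q$ have pairwise sup-norm distances at least $2a$. Then some fold network $S$ has cost at most one, width at most $C$ and depth at most $C\{k+\log^2(1/a)\}$, and satisfies on $Q$*
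$$0\le S\le c_0\ell,\qquad S(z_j)=c_0\ell,\qquad S(x)=0\ \text{ if }\min_j|x-z_j|\ge\ell .$$

### 3.3 A smooth ramp with no loss in the norm product

Suppose the regression function has slope one on a slab and is flat on another slab. Every accurate estimator then has norm product at least $1-o(1)$. We construct such a function for which cost one is also enough, even after spikes are added on the flat part. No penalty on $\rho$ can then discourage the spikes.

**Proposition 3.3** (Ramp). *There are $\tau\in(0,1)$ and a function $\psi:[0,1]\to[0,1]$ of class $C^{\lceil s\rceil}$, with $\psi'=1$ on $[3/4,1]$, such that the following holds. Let $S$ be a fold network of cost at most one, width $w$ and depth $L$. Suppose that on $Q$ it is nonnegative and vanishes for $x_1\ge1/4$. Then some fold network $T$ has cost at most one, width at most $w+C$ and depth at most $C(L+\log^3n)$, and*
$$|T(x)-\psi(x_1)-\tau S(x)|\le n^{-2}\qquad(x\in Q).$$

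The three propositions are proved in Appendices A.1–A.3.

## 4. Lower bound theory

### 4.1 Main lower bounds

Fix the width $\mathcal W$. Call $\hat f\in\mathcal F(\mathcal D,\mathcal W)$ a *norm-regularized fit* if
$$\mathcal R_n(\hat f)\le\mathcal R_n(f)+1/n\quad\text{for all }f\in\mathcal F(\mathcal D,\mathcal W)\text{ with }\rho(f)\le\rho(\hat f).$$
This includes the penalized estimators for all $\lambda\ge0$. It also includes least squares under a constraint on $\rho$, or with any nondecreasing function of $\rho$ as the penalty.

**Theorem 4.1.** *Let $s>1$ and $2\le p\le p^*$, and let $X$ be uniform on $Q$. There is $\mathcal W_0=\mathcal W_0(d,s)$ such that the following holds for every fixed $\mathcal W\ge\mathcal W_0$. For each large $n$ there are $f_0\in\mathcal H^s(B_0)$ and a symmetric error, independent of $X$ and satisfying Assumption 1, such that with probability tending to one, every norm-regularized fit of every depth satisfies*
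$$\|\hat f-f_0\|^2\ge c\,n^{-\gamma}(\log n)^{-2s/d}\qquad\text{or}\qquad\rho(\hat f)>n^{1/d}.$$

One event covers all depths and penalties, so the bound applies to cross-validation and even to an oracle that knows $f_0$. Some restriction on $\rho$ is unavoidable. Without one, a good approximation of $f_0$ can be made to interpolate the data by adding arbitrarily thin spikes.

*Proof.* Take $K,t,\ell$ from (2), and put $H=n^{-\gamma}$ and $H_G=G^{d/(d+1)}H$. Let $\varepsilon$ equal $t$ or $-t$ with probability $t^{-p}/2$ each, and zero otherwise. Call the observations with $\varepsilon_i\ne0$ outliers. Their expected number is $K$.

Fix $\alpha\in(0,1]$ with $\alpha\psi(x_1)\in\mathcal H^s(B_0/2)$. The target will be $f_0=\alpha\psi(x_1)+g_0$. Put $\beta=(s+d)/(d+1)>1$. By (3),
$$\ell=K^{-(2s+d)/\{d(d+2)\}}\le K^{-\beta/d}.$$
Hence Proposition 4.1 below applies, and we use it with $G_0=\alpha/2$. The fold network $F$ in Step 2 has depth at most $C_1K$ and width at most $\mathcal W_0/2$, which defines $C_1$ and $\mathcal W_0$. Neither constant depends on $g_0$.

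**Step 1. Small depths.** Let $M=\lceil(C_2K\log n)^{1/d}\rceil$. Place smooth bumps of height $cM^{-s}$ with arbitrary signs on the grid of side $1/M$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives at least $2^{M^d/8}$ such functions $g\in\mathcal H^s(B_0/2)$ with pairwise $L^2$ distances greater than $4\delta$, where $\delta\asymp M^{-s}$ and $\delta\ge1/n$.

Suppose each $\alpha\psi+g$ were within $\delta$ of a network of depth less than $C_1K$ with $\rho\le n^{1/d}$. These networks have $|f(0)|\le n^3$, so they lie in $\exp(CK\log n)$ balls of radius $1/n$. For large $C_2$, two of them share a ball, which contradicts the separation.

Take $g_0$ to be a function $g$ for which no such network exists. The theorem then holds for depths below $C_1K$, because $\delta^2\asymp H(\log n)^{-2s/d}$. Moreover, $\|g_0\|_\infty=o(\sqrt H)$.

**Step 2. A competitor with the same norm product.** Let $\hat f$ be a norm-regularized fit of depth at least $C_1K$, with $G=\rho(\hat f)\le n^{1/d}$. Write $\hat g=\hat f-f_0$. Assume that $\|\hat g\|\le\zeta\sqrt H$, for a small constant $\zeta$ chosen last.

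For $3/4\le x_1\le7/8$,
$$\hat g(x)-\hat g(x+e_1/8)\ge(\alpha-G)/8-2\|g_0\|_\infty .$$
Integration gives $\alpha-G\le64\|\hat g\|+16\|g_0\|_\infty\le65\zeta\sqrt H$. In particular, $G\ge G_0$.

Take $S$ from Proposition 4.1 for this $G$, and take $T$ from Proposition 3.3. With $\alpha'=\min(\alpha,G)$, define
$$F=\alpha'T+(G-\alpha')\tau S .$$
By Lemma 2.2, $F$ belongs to the same class $\mathcal F(\mathcal D,\mathcal W)$ as $\hat f$, and $\rho(F)\le G$. Also
$$F-f_0=\tau GS+R,\qquad R=(\alpha'-\alpha)\psi-g_0+O(n^{-2}),\qquad\|R\|_\infty\le66\zeta\sqrt H .$$
Chebyshev's inequality gives $\langle\varepsilon,\psi\rangle_n=O_P(n^{-1/2})$ and $\langle\varepsilon,g_0\rangle_n=O_P(\sqrt{H/n})$. Since $|\varepsilon_i|\le n$ and $nH\to\infty$, we get $\langle\varepsilon,R\rangle_n=o_P(H)$, uniformly over the fits considered. Therefore
$$\Gamma(\hat f)\ge\Gamma(F)-\frac1n\ge2\tau\big\{\langle\varepsilon,GS\rangle_n-\|GS\|_n^2\big\}-2\|R\|_\infty^2-o_P(H)\ge c_1H_G.\tag{6}$$
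The last inequality holds with probability tending to one for every small enough $\zeta$, with $c_1$ independent of $\zeta$.

**Step 3. A large gain forces a large error.** The expected number of ordered pairs of distinct outliers within sup-norm distance $\ell$ is $O(K^2\ell^d)=o(K)$. So, with probability tending to one, there are at most $2K$ outliers and at most $K$ such pairs.

Put $\ell_G=\ell G^{-1/(d+1)}$. Partition $Q$ into equal cubes of side $h\in[\nu\ell_G/2,\nu\ell_G]$, where the constant $\nu$ is small enough that $h\le\ell$. If $N_A$ counts the outliers in cube $A$, then $\sum_AN_A^2\le3K$.

Since $G\ge G_0$, we have $\operatorname{Lip}(\hat g)\le CG$. The value of $|\hat g|$ at an outlier therefore exceeds its average over the cube by at most $CGh$. By the Cauchy–Schwarz inequality,
$$\Gamma(\hat f)\le\frac{2t}n\sum_{\varepsilon_i\ne0}|\hat g(X_i)|\le\frac{2t}{n}\Big(CKGh+\sqrt{3K}\,h^{-d/2}\|\hat g\|\Big)\le C\nu H_G+C\nu^{-d/2}\sqrt{H_G}\,\|\hat g\|.$$
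The last step uses $t/n=G\ell_G^{d+1}$ and $H_G=G^2K\ell_G^{d+2}$.

Choose $\nu$ with $C\nu\le c_1/2$. Then (6) gives $\|\hat g\|\ge c\sqrt{H_G}\ge c_2\sqrt H$, with $c_2$ independent of $\zeta$. For $\zeta<c_2$ this contradicts the assumption of Step 2. Hence all fits of depth at least $C_1K$ with $\rho\le n^{1/d}$ have $\|\hat g\|^2>\zeta^2H$. ∎

As in minimax lower bounds, the target and the error law in Theorem 4.1 depend on $n$. For the standard tuning, one fixed and familiar model already exhibits the threshold. The next theorem bounds the true Lipschitz constant from below.

**Theorem 4.2.** *Let $s>d/2+1$, let $f_0=0$, and let $X$ be uniform. Let $\varepsilon$ be an independent Student variable with $q\in(2,p^*)$ degrees of freedom. Use the tuning (4) with any $c_D,c_\lambda>0$ and any fixed $\mathcal W\ge\mathcal W_0$. There is $c>0$ such that, with probability tending to one, every penalized estimator satisfies*
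$$\operatorname{Lip}(\hat f)\ge n^{c}\qquad\text{and}\qquad\|\hat f-f_0\|_n^2\ge n^{c}r_n .$$

*Proof.* In place of (2), set
$$K=n^{d/(2s+d)},\qquad t=(n/K)^{1/q},\qquad \ell=(t/n)^{1/(d+1)},\qquad H=Kt\ell/n.$$
Then $t\ell=n^\kappa$ with $\kappa=(p^*/q-1)/(d+1)\in(0,1)$. Since $q>2$, we also have $\ell\le K^{-\beta/d}$, with $\beta$ as before. The tuning (4) satisfies $\mathcal D/K\to\infty$, $\mathcal D\le CK\log n$ and $\lambda\le C(K/n)\log^2n$.

Apply Proposition 4.1 with $G=n^{\min(\kappa,1/d)}$. The competitor $GS$ pays a penalty of at most $\lambda G\le CH\log^2n=o(H_G)$. Hence
$$\Gamma(\hat f)-\lambda\rho(\hat f)\ge cH_G\ge cG^{1/2}H.\tag{7}$$

By (5) and Lemma 2.1(b), Proposition 3.1 applies to $\hat f$ with $V=CK\log^2n$, with $b=t\ell$, and with any $p\in[2,q)$ after rescaling the errors. Since $b/n=\ell^{d+2}$, taking $p$ close to $q$ gives
$$\Delta\le CH\log^3n+t^{q-p}H\log n\le G^{1/8}H .$$
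The proposition yields $\Gamma(\hat f)\le C\{1+\operatorname{Lip}(\hat f)\}\Delta$. Together with (7), this gives $\operatorname{Lip}(\hat f)\ge G^{1/3}$.

Finally, expanding $\mathcal Q_n(2\hat f)\ge\mathcal Q_n(\hat f)-1/n$ gives
$$2\|\hat f\|_n^2\ge\Gamma(\hat f)-\lambda\rho(\hat f)-1/n.$$
By (7), $\|\hat f\|_n^2\ge G^{1/3}r_n$. ∎

### 4.2 Comparison with existing bounds

The closest work is Fan et al. (2024). For unconstrained ReLU networks they obtain the exponent $2s\nu/(2s+d\nu)$, with matching lower bounds. Here $\nu=1-1/p$ for least squares, and $\nu=1-1/(2p-1)$ for the adaptive Huber loss with possibly asymmetric errors. Neither exponent is minimax for finite $p$. Their Section 4.4 asks whether a network estimator can be minimax under heavy tails. Theorem 5.1 below shows that the SSNP estimator is minimax up to logarithms for $p\ge p^*$, with no change to the squared loss.

For $d=s=4$, the threshold is $p^*=4$, the minimax exponent is $2/3$, and the exponents compare as follows.

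| Estimator | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| Unconstrained least squares | $2/5$ | $1/2$ | $6/11$ |
| Unconstrained adaptive Huber | $1/2$ | $4/7$ | $3/5$ |
| SSNP-penalized least squares | $1/2$ | $8/13$ | $2/3$ |

We take from Fan et al. the idea of proving a lower bound by building a network that follows the outliers. Their construction is not norm controlled. Propositions 3.2 and 3.3 are what extend the idea to bounded norm products and arbitrary penalties.

General bounds for heavy-tailed least squares were developed by Han and Wellner (2019), Kuchibhotla and Patra (2022), and Ding, Li and Xue (2025). The method of Kuchibhotla and Patra exploits regularity through a local envelope. For a Lipschitz class under the uniform design, this is $\|g\|_\infty\le C\|g\|^{2/(d+2)}$. For a class with parametric entropy, such as a network sieve, their sufficient condition becomes $p\ge d+2$. An envelope allows every outlier to use the whole $L^2$ budget, although the outliers must share it. Proposition 3.1 lowers the requirement to $p^*<d+2$ and needs no condition on the design.

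The loss below $p^*$ belongs to the estimator. Under the uniform design, local polynomial methods attain $n^{-2s/(2s+d)}$ with two moments (Stone, 1982).

### 4.3 Supporting proposition

Both lower bounds used the following consequence of Proposition 3.2. It is proved in Appendix A.4.

**Proposition 4.1** (Gain from the outliers). *Fix $\beta>1$ and $G_0>0$. Let $X$ be uniform. Let $\varepsilon$ be symmetric and independent of $X$, with variance bounded uniformly in $n$. Let $K$ and $t$ be positive powers of $n$, put $\ell=(t/n)^{1/(d+1)}$, and suppose that*
$$n\,\mathbb P(|\varepsilon|\ge t)\asymp K,\qquad t\ell\ge1,\qquad\ell\le K^{-\beta/d}.$$
*With probability tending to one, for every $G\in[G_0,n^{1/d}]$ there is a fold network $S$ with*
$$\langle\varepsilon,GS\rangle_n-\|GS\|_n^2\ge cH_G,\qquad H_G=G^{d/(d+1)}K\ell^{d+2}.$$
*It has cost at most one, depth at most $CK$, and width bounded in terms of $d$ and $\beta$. On $Q$ it is nonnegative and vanishes for $x_1\ge1/4$.*

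## 5. Statistical estimation

### 5.1 The matching upper bound

For $p>p^*$, use the standard tuning (4) and put $\bar r_n=r_n$. For $2\le p\le p^*$, put $\bar r_n=n^{-\gamma}\log^3n$, and use (4) with $m=\lceil K\rceil$ from (2) and $\lambda=c_\lambda\bar r_n$.

**Theorem 5.1.** *Let $s>d/2+1$. Fix $\mathcal W$ and $c_D$ as in Lemma 2.1(c), and let $c_\lambda$ be large enough. For every distribution of $X$ on $Q$, every $f_0\in\mathcal H^s(B_0)$ and all errors satisfying Assumption 1, with probability at least $1-C/\log n$ every penalized estimator satisfies*
$$\|\hat f-f_0\|^2\le C\bar r_n,\qquad\operatorname{Lip}(\hat f)\le\rho(\hat f)\le C .$$

*Proof.* **Step 1. The stochastic term.** Let $\mathcal G$ consist of the functions $f-f_0$ with $f\in\mathcal F(\mathcal D,\mathcal W)$ and $\rho(f),|f(0)|\le n^3$. By (5), it contains $\hat g=\hat f-f_0$. It also contains $g^*=f^*-f_0$, with $f^*$ from Lemma 2.1(c). Apply Proposition 3.1 conditionally on the design, with $V=Cm\log^2n$.

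If $p>p^*$, decrease $p$ if necessary so that $p^*<p<d+2$, and take $b=1/\log n$. Then
$$\Delta\le2V/n+n^{-p/(d+2)}\log^pn\le Cr_n .$$
If $p\le p^*$, take $b=t\ell=n\ell^{d+2}$. By (2) and (3),
$$\Delta\le C(Kt\ell/n)\log^3n+t^{1-p}\ell\log n\le Cn^{-\gamma}\log^3n .$$
In both cases, $\Delta$ and $\|g^*\|_\infty^2$ are at most $C\bar r_n$.

**Step 2. The basic inequality.** Comparison with $f^*$ gives
$$\|\hat g\|_n^2+\lambda\rho(\hat f)\le\|g^*\|_n^2+\lambda\rho(f^*)+2\langle\varepsilon,\hat g-g^*\rangle_n+1/n.\tag{8}$$
By Step 1, the right side is at most
$$\tfrac12\|\hat g\|_n^2+C_3\bar r_n\{1+\rho(\hat f)\}+C\lambda,$$
where $C_3$ does not depend on $c_\lambda$. For $c_\lambda\ge2C_3$ we obtain $\rho(\hat f)\le C$ and $\|\hat g\|_n^2\le C\bar r_n$.

**Step 3. The population norm.** We now have $\|\hat g\|_\infty\le\|\hat g\|_n+\sqrt d\operatorname{Lip}(\hat g)\le M-1$ for a constant $M$. For a fixed $g$ with $\|g\|_\infty\le M$, Chernoff's bound gives
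$$\mathbb P\big(\|g\|_n^2\le\|g\|^2/2\big)\le\exp\{-n\|g\|^2/(8M^2)\}.$$
So, with probability at least $1-e^{-V}$, every center of the cover that is bounded by $M$ satisfies $\|g\|^2\le2\|g\|_n^2+16M^2V/n$. Apply this to a center within $1/n$ of $\hat g$. ∎

### 5.2 Applications

*Two-stage learning.* Suppose the network is trained on estimated covariates $\hat X_i\in Q$. Conditionally on the first stage, assume that the triples $(X_i,\hat X_i,\varepsilon_i)$ are i.i.d., that $\mathbb E|\hat X-X|^2\le\delta^2\le1$, and that Assumption 1 holds given $(X,\hat X)$. With $\lambda=c_\lambda(\bar r_n+\delta^2)$, the mean squared error of $\hat f(\hat X)$ for $f_0(X)$ at a new observation is $O_P(\bar r_n+\delta^2)$.

To see this, repeat the proof with the design $\hat X_i$, which need not have a density. The right side of (8) gains the term $2\langle u,\hat g-g^*\rangle_n$, where $u_i=f_0(X_i)-f_0(\hat X_i)$ has second moment $O(\delta^2)$. The Cauchy–Schwarz inequality absorbs this term.

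*Adversarial robustness.* On the event of Theorem 5.1, for all $\eta\ge0$,
$$\mathbb E_X\sup_{z\in Q,\,|z-X|\le\eta}\{\hat f(z)-f_0(X)\}^2\le2\|\hat g\|^2+2\eta^2\rho(\hat f)^2\le C(\bar r_n+\eta^2).$$

## 6. Conclusion and Discussion

For the SSNP-penalized estimator, sub-Gaussian errors can be replaced by any number of moments above $2s(d+2)/(2s+d)$, and by no number below it. Below the threshold, a smaller depth and a larger penalty preserve stability and attain the exponent (1). No stable tuning does better.

Three questions remain. First, our upper bound holds with high probability, whereas Shi et al. bound expectations. Rare and very large errors may make the threshold for expectations higher. Second, we have not determined the logarithmic factors. Third, the lower bounds concern a fixed, sufficiently large width. Shallow wide networks with bounded norms may be unable to form the spikes, and could have a lower threshold.

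## Appendix A. Proofs of the propositions

### A.1 Proof of Proposition 3.1

**Grouping.** Put $\ell_*=(b/n)^{1/(d+2)}$, and let $J\ge0$ be the largest integer with $2^{-J}\ge\ell_*$. If $b>1$, set aside $\lceil b\rceil$ indices. For $k=J,J-1,\dots,1$, partition $Q$ into dyadic cubes of side $2^{-k}$. Whenever a cube contains at least $b4^k$ of the remaining observations, remove them as one group and give them the label $\ell_i=2^{-k}$. All indices left at the end, including those set aside, form a last group with $\ell_i=1$. Omit this group if it is empty.

A group $A$ containing $i$ lies in a cube of side $\ell_i$ and has $|A|\ge b/\ell_i^2$. At most $b2^{(k+1)(d+2)}$ observations remain after stage $k+1$, and $n\le b2^{(J+1)(d+2)}$. Hence at most $Cb2^{k(d+2)}$ indices have label $2^{-k}$. Since $p<d+2$,
$$\sum_i\ell_i^p\le Cb\,2^{J(d+2-p)}\le Cn\ell_*^p.\tag{9}$$

**Truncation.** Write $\varepsilon_i=u_i+e_i$, where $u_i$ is the centered version of $\varepsilon_i1\{|\varepsilon_i|\le b/\ell_i\}$. Then
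$$|u_i|\le2b/\ell_i,\quad\mathbb Eu_i^2\le1,\quad\mathbb E|e_i|\le2(\ell_i/b)^{p-1},\quad\mathbb Ee_i^2\le(\ell_i/b)^{p-2}.$$
Identify $g$ with the vector $(g(X_i))_i$. Let $\Pi$ be the orthogonal projection that averages within groups. Then $|(g-\Pi g)_i|\le\sqrt d\operatorname{Lip}(g)\ell_i$, and
$$\varepsilon\cdot g=e\cdot(g-\Pi g)+\Pi e\cdot g+u\cdot(g-\Pi g)+u\cdot\Pi g.\tag{10}$$

**The first two terms.** By independence and the lower bound on group sizes,
$$\mathbb E\Big(\sum_i\ell_i|e_i|+|\Pi e|^2\Big)\le\sum_i\Big(\ell_i\,\mathbb E|e_i|+\frac{\ell_i^2}{b}\,\mathbb Ee_i^2\Big)\le3b^{1-p}\sum_i\ell_i^p .$$
By (9) and Markov's inequality, the random variable on the left is at most $Cn\Delta$ with probability at least $1-1/\log n$. On this event, for every $g$, the first two terms of (10) are bounded in absolute value by $C\operatorname{Lip}(g)n\Delta+C|g|\sqrt{n\Delta}$.

**The third term.** We use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $M$, with total variance at most $v$, exceeds $\sqrt{2vx}+Mx$ in absolute value with probability at most $2e^{-x}$. For fixed $g$, apply it with $v=|g|^2$, $M=2\sqrt d\,b\operatorname{Lip}(g)$ and $x=2V$. With probability at least $1-2e^{-2V}$,
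$$|u\cdot(g-\Pi g)|\le2|g|\sqrt V+C\operatorname{Lip}(g)bV .$$

**The fourth term.** Write $u\cdot\Pi g=\sum_Aa_A\xi_A$, where $\xi_A=|A|^{-1/2}\sum_{i\in A}u_i$ and $\sum_Aa_A^2\le|g|^2$. The summands of $\xi_A$ are bounded by $2\sqrt b$, and their total variance is at most one. With $\Lambda=4\sqrt{1+b\log n}$, Bernstein's inequality gives
$$\mathbb P(|\xi_A|>\Lambda\sqrt x)\le2e^{-x}\qquad(0\le x\le3\log n).$$

The variables $\xi_A'=\xi_A1\{|\xi_A|\le\Lambda\sqrt{3\log n}\}$ are independent and satisfy this bound for all $x\ge0$. Their means are at most $\sqrt2\,n^{-3/2}$ in absolute value, by the Cauchy–Schwarz inequality. Hoeffding's inequality for sub-Gaussian sums therefore gives, for fixed $g$,
$$\Big|\sum_Aa_A\xi_A'\Big|\le C\Lambda|g|\sqrt V$$
with probability at least $1-2e^{-2V}$. Outside an event of probability at most $2n^{-2}$, which does not depend on $g$, we have $\xi_A'=\xi_A$ for all $A$.

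**The union bound.** From each ball of the cover that meets $\mathcal G$, choose an element of $\mathcal G$ whose Lipschitz constant is within one of the infimum over that intersection. The bounds above prove the proposition simultaneously for these at most $e^V$ functions. Any $g\in\mathcal G$ is within $2/n$ of a chosen $g'$ with $\operatorname{Lip}(g')\le\operatorname{Lip}(g)+1$. With probability at least $1-1/\log n$, we have $\|\varepsilon\|_n^2\le\log n$. Since $\Delta\ge(\log n)/n$, passing from $g'$ to $g$ adds only $O(\Delta)$. ∎

### A.2 Proof of Proposition 3.2

**Lemma A.1** (Bumps). *Fix $\vartheta>1$, and let $a$ be small enough in terms of $\vartheta$ and $d$. Let $z_1,\dots,z_k\in Q$ be $2a$-separated in the sup norm, and let $y_j\in[0,a^\vartheta]$. Then some nonnegative fold network $B$ has bounded width, depth at most $k+C\log^2(1/a)$ and cost at most $1/(4d)$. It satisfies $B(z_j)=y_j$, and $B(x)=0$ for every $x\in Q$ with $\min_j|x-z_j|_\infty\ge a$.*

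*Proof.* **The lifting.** Choose an integer $m$ with $\vartheta'=(1-2^{-m})^{-1}<\vartheta$. Put $\kappa=a^{\vartheta'}$ and $R_l=\kappa^{1-2^{-l}}$. Then $R_0=1$, $R_m=a$ and $R_{l+1}^2/R_l=\kappa$. For $1\le i\le d$, $0\le l<m$ and $e\in\{0,1\}$, define
$$w_{ile}(x)=\omega_{4R_l}(x_i-eR_l)\in[0,2R_l],\qquad q(x)=\sum_{i,l,e}\frac{w_{ile}(x)^2}{R_l}.$$

Suppose $x,z\in Q$ and $|x-z|_\infty\ge a$. Then $R_{l+1}\le|x_i-z_i|\le R_l$ for some $i$ and $l$. The kinks of $w_{il0}$ lie at the even multiples of $R_l$, and those of $w_{il1}$ at the odd multiples. So one of these two functions has no kink strictly between $x_i$ and $z_i$. It follows that
$$\sum_{i,l,e}\frac{\{w_{ile}(x)-w_{ile}(z)\}^2}{R_l}\ge\frac{R_{l+1}^2}{R_l}=\kappa.\tag{11}$$

Write each summand of $q$ as $4R_l\{w_{ile}/(2R_l)\}^2$. By Lemma 2.2(b)–(d), there is $\tilde q$ with $|\tilde q-q|\le\kappa/8$ on $Q$ such that $\Phi=((w_{ile}),\tilde q)$ has bounded width, bounded cost and depth $O(\log^2(1/a))$.

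Let $v_j=((2w_{ile}(z_j)/R_l),-1)$, so that $1\le|v_j|\le C_*:=\sqrt{32dm+1}$. Up to an error of at most $\kappa/4$, the quantity $-v_j\cdot\{\Phi(x)-\Phi(z_j)\}$ equals the left side of (11) with $z=z_j$. Define affine functions
$$h_j(\zeta)=c_j+\frac{v_j}{|v_j|}\cdot\{\zeta-\Phi(z_j)\},\qquad c_j=\frac{\kappa y_j}{2C_*a^\vartheta}\le\frac{\kappa}{2C_*}.$$
Then $h_j(\Phi(z_j))=c_j$, and $h_j(\Phi(x))<0$ whenever $|x-z_j|_\infty\ge a$. For each $x\in Q$, at most one of the numbers $h_j(\Phi(x))$ is therefore positive.

**Collecting the caps.** Start from the state $(\zeta,y)=(\Phi(x),0)$. At step $j$, use orthonormal affine coordinates for $\zeta$ in which $h_j(\zeta)$ is one coordinate. Sort that coordinate with $y$, putting the larger value in $y$, and return to the original coordinates. This step has cost one, and it changes nothing if $h_j(\zeta)\le y$.

If no $h_j(\Phi(x))$ is positive, the state never changes. If $h_i(\Phi(x))=u>0$, the first change occurs at step $i$ and produces $(\Phi(x)-uv_i/|v_i|,\,u)$. At all later steps, $h_j(\zeta)\le h_j(\Phi(x))+u\le u$, so nothing more happens. The final value of $y$ is thus $\sum_j\sigma(h_j(\Phi(x)))$, computed at bounded cost.

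Multiply this output by $2C_*a^{\vartheta-\vartheta'}$ to obtain $B$. This factor tends to zero with $a$, so the cost is at most $1/(4d)$ for small $a$. ∎

To prove the proposition, put $\vartheta=\theta^{1/3}$ and $a'=a^\vartheta$. For each coordinate $i$, Lemma A.1 gives a network $B_i$ such that $T_i(x)=x_i+B_i(x)$ satisfies $T_i(z_j)\in a'\mathbb Z$ for all $j$.

For small $a$, we have $\ell\le(a'/4)^\vartheta$. So the lemma with radius $a'/4$ gives a further network $B$ with $B(z_j)=\ell/2$. Set
$$S_0(x)=\sigma\Big(B(x)-\sum_{i=1}^d\omega_{a'}(T_i(x))\Big).$$
This network has bounded cost, bounded width and the required depth. It equals $\ell/2$ at each $z_j$, and it vanishes unless $|x-z_j|_\infty<a'/4$ for some $j$.

For such an $x$, we have $|T_i(x)-T_i(z_j)|\le a'/2$. Since each $B_i$ and $B$ is $1/(4d)$-Lipschitz,
$$\sum_i\omega_{a'}(T_i(x))=\sum_i|T_i(x)-T_i(z_j)|\ge\tfrac34|x-z_j|,\qquad B(x)\le\tfrac12\ell+\tfrac14|x-z_j| .$$
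Hence $S_0(x)\le\frac12\sigma(\ell-|x-z_j|)$. Take $S=2c_0S_0$, with $c_0$ small enough to make the cost at most one. ∎

### A.3 Proof of Proposition 3.3

**Attaching a network to a hinge.** Let $0<a<1$. Suppose that $e$ has cost at most one, and that on $Q$ it is nonnegative and vanishes for $x_1\ge a$. Then on $Q$,
$$\sigma(x_1-a)+e(x)=\max\big\{\max(x_1,a)-a,\ e(\min(x_1,a),x_2,\dots,x_d)\big\}.\tag{12}$$
The right side sorts $(x_1,a)$, applies two networks to disjoint sets of coordinates, and takes a maximum. By Lemma 2.2(b), its cost is at most one.

**The ramp.** Let $k=\lceil s\rceil$ and $\tau_j=(1-2^{-k})2^{-kj}$ for $j\ge0$, so that $\sum_j\tau_j=1$. Divide
$$I_j=[\,3/4-2^{-j-1},\ 3/4-2^{-j-2}\,]$$
into $N$ equal intervals with midpoints $a_{ji}$ and half-length $\delta_j$. The constant $N$ is chosen below. Let $U$ have density proportional to $(1-u^2)^k$ on $[-1,1]$, and define
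$$\psi(u)=\sum_{j\ge0}\frac{\tau_j}N\sum_{i=1}^N\mathbb E\,\sigma(u-a_{ji}-\delta_jU).$$
For $1\le l\le k$, the $l$th derivative of the $j$th term is $O(\tau_j\delta_j^{1-l})=O(2^{-j})$. Thus $\psi\in C^k$. All the random kinks lie in $[1/4,3/4]$, so $0\le\psi\le1$ on $[0,1]$ and $\psi'=1$ on $[3/4,1]$.

By symmetry of $U$,
$$\mathbb E\sigma(u-U)=\sigma(u)+P(\min(|u|,1)),\qquad P(u)=\mathbb E\sigma(U-u).$$
On $[0,1]$, the function $P$ is a nonnegative polynomial with $P(1)=0$. The sum of the $N$ smoothing corrections in $I_j$ is therefore
$$E_j(u)=\delta_jP\big(\omega_{2\delta_j}(\pi_j(u)-a_{j1})/\delta_j\big),$$
where $\pi_j$ clips to $I_j$. This function vanishes outside $I_j$.

We now assign each correction to the hinges of the next interval. With $e_0=0$ and $e_j=2^kE_{j-1}/N$ for $j\ge1$,
$$\psi(u)=\sum_{j\ge0}\sum_{i=1}^N\frac{\tau_j}N\{\sigma(u-a_{ji})+e_j(u)\}.\tag{13}$$

**The network.** Let $P_1$ approximate $P$ within $n^{-3}$ as in Lemma 2.2(d), and replace $P$ by $\sigma(P_1-P_1(1))$. The resulting approximation of $E_j$ is nonnegative and vanishes outside $I_j$. By Lemma 2.2(b), its cost is at most a constant $C_k$ that depends on neither $j$ nor $N$. Fix $N\ge2^kC_k$. The approximation of each $e_j$ then has cost at most one.

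In (13), insert these approximations, replace $e_0$ by $S$, and keep only the terms with $j\le3\log_2n$. Each bracket has the form (12), and the weights sum to at most one. By Lemma 2.2(c), the sum $T$ has cost at most one and the stated width and depth. It differs from $\psi+\tau_0S$ by $O(n^{-3})$. Take $\tau=\tau_0$. ∎

### A.4 Proof of Proposition 4.1

Call an observation an outlier if $|\varepsilon_i|\ge t$. Put $a=K^{-(1+\beta)/(2d)}$ and $\theta=2\beta/(1+\beta)>1$, so that $\ell\le a^\theta$. The expected number of pairs of outliers within sup-norm distance $2a$ is $O(K^2a^d)=o(K)$.

Let $\mathcal Z$ be the set of locations of the positive outliers that have first coordinate at most $1/8$ and belong to no such pair. With probability tending to one, $cK\le|\mathcal Z|\le CK$.

Also with probability tending to one, every ball of radius $u\ge(\log^2n/n)^{1/d}$ contains at most $Cnu^d$ design points. This follows from Chernoff's bound on a grid whose side is comparable to the smallest such radius.

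It suffices to treat the $O(\log n)$ values $G=2^jG_0\le n^{1/d}$. Indeed, if $S$ works for $G$, then $(G/G')S$ works for $G'\in[G,2G]$ with a smaller constant $c$.

For such a $G$, apply Proposition 3.2 to $\mathcal Z$ with radius $u=\mu\ell G^{-1/(d+1)}$, where $\mu\le G_0^{1/(d+1)}$ is a small constant. The resulting $S$ has the required cost, size and support. It vanishes at all outliers outside $\mathcal Z$. Hence the outliers contribute at least
$$cGKtu/n=c\mu H_G$$
to $\langle\varepsilon,GS\rangle_n$. Since $G\le n^{1/d}$, we have $nu^d\ge\mu^dt^{d/(d+1)}\ge\log^2n$. The bound on ball counts therefore gives
$$\|GS\|_n^2\le CG^2Ku^{d+2}=C\mu^{d+2}H_G .$$
Fix $\mu$ so that $C\mu^{d+2}\le c\mu/4$.

Condition on the design and on the indices and values of the outliers. This determines $S$. The other errors remain independent and symmetric with bounded variance. Their contribution to $\langle\varepsilon,GS\rangle_n$ is centered and has variance $O(H_G/n)$. By Chebyshev's inequality, it exceeds $c\mu H_G/4$ in absolute value with probability $O(1/(nH_G))$. This is $O(1/K)$, because $nK\ell^{d+2}=Kt\ell\ge K$. A union bound over $G$ completes the proof. ∎

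## Appendix B. Proofs of the lemmas

**Proof of Lemma 2.1(a) and (b).** If a split norm is zero, the network is constant. Otherwise, rescaling the layers by positive factors preserves opposite pairs. So we may write $f=f(0)+\rho(f)\tilde f$, where all split norms of $\tilde f$ are at most one. In particular, all weights of $\tilde f$ lie in $[-1,1]$.

Let $V_j$ be the subspace of vectors in layer $j$ whose opposite coordinates sum to zero. It contains the range of the $j$th affine map, and the positive coordinates of any of its elements form an admissible set. Along a segment in $V_j$, the remaining layers are piecewise affine, and their derivative is a product of admissible submatrices. They therefore form a 1-Lipschitz function on $V_j$. Starting from the input, the same argument shows that the output and every preactivation of $\tilde f$ are 1-Lipschitz. This proves (a).

For (b), write the preactivation vector of layer $j$ as $c_j+y_j(x)$ with $y_j(0)=0$. Then $|y_j|_\infty\le\sqrt d$ on $Q$, and
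$$y_{j+1}=W_{j+1}\{\sigma(c_j+y_j)-\sigma(c_j)\}.$$
Clipping the coordinates of each $c_j$ to $[-\sqrt d,\sqrt d]$ does not change this recursion, and opposite units remain opposite. Thus we may assume that all biases, and all preactivations on $Q$, are bounded by a constant.

Consider two such networks with the same layer sizes and the same opposite pairs, whose parameters differ by at most $\eta$. Exchange their layers one at a time, starting from the input. Each exchange moves a vector of $V_j$ by at most $C\eta$, so the outputs differ by at most $C\mathcal D\eta$. There are at most $e^{C\mathcal D}$ patterns of layer sizes and opposite pairs. Discretizing the $O(\mathcal D)$ parameters, together with $\rho(f)$ and $f(0)$, at precision $n^{-6}$ proves (b). ∎

**Proof of Lemma 2.2.** (a) Represent each coordinate $z$ by the opposite units $\sigma(z)$ and $\sigma(-z)$. Their difference is $z$ and their sum is $|z|$. An admissible set contains at most one unit from each pair. Hence, up to signs and ordering, each admissible submatrix is a submatrix of the linear part of the corresponding $A_j$. Identity layers supply any missing depth.

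(b) The claim about composition is immediate. By positive homogeneity, the whole cost can be moved to the last affine map. Block-diagonal matrices then handle two networks side by side. Multiplying all biases by $a$ gives $aF(x/a)$. Sorting $(u,v)$ amounts to taking the absolute value of the second of the orthonormal coordinates $(u+v)/\sqrt2$ and $(u-v)/\sqrt2$.

(c) Absorb constant summands into the output bias, and normalize the other costs so that $\sum_jG_j=1$. Put $T_k=\sum_{j\le k}G_j$. After $k$ summands, keep the state
$$\Big(\sqrt{1-T_k}\,x,\ \ T_k^{-1/2}\sum_{j\le k}F_j(x)\Big),$$
starting from $(x,0)$. Split the first component isometrically into $\sqrt{1-T_{k+1}}\,x$ and $v=\sqrt{G_{k+1}}\,x$. Apply $v\mapsto G_{k+1}^{-1/2}F_{k+1}(G_{k+1}^{-1/2}v)$, which has cost one. Combine the two scalars using the unit vector $(\sqrt{T_k},\sqrt{G_{k+1}})/\sqrt{T_{k+1}}$. This produces the next state at cost one.

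(d) Take $|u|$, and choose $J\ge0$ with $2^Ja\ge M$. For $j=J,\dots,0$, apply $u\mapsto2^{j-1}a-|u-2^{j-1}a|$. Each step preserves $\omega_a$, and the result lies in $[0,a/2]$. So the result equals $\omega_a(u)$.

Yarotsky's expansion reads $u^2=u-\sum_{j\ge1}2^{-j}\omega_{2^{1-j}}(u)$ on $[0,1]$. By (c), its first $O(\log(1/\eta))$ terms give the claim for $u^2$ with cost at most two. A fixed polynomial needs a bounded number of products $uv=2\{(u+v)/2\}^2-u^2/2-v^2/2$, each clipped to $[0,1]$, followed by a linear combination. ∎
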